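# Minimax Pairwise Weighting Under Strongly Dependent Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-weighted pseudo posteriors are known to be consistent when joint inclusion probabilities of some order approximately factor. Without such a condition, both marginal weights and the pairwise weights of Williams and Savitsky (2018) can fail. We show that the matrix of pairwise inclusion probabilities nevertheless contains enough information to undo the design. From this matrix we construct weights, free of tuning parameters, that are consistent whenever *any* bounded weights are, including weights built with complete knowledge of the design. No factorization is assumed at any order. We then determine the price of incomplete knowledge. For Poisson sampling with arbitrarily dependent random rates bounded below, the minimax error for a population mean is $\exp\{-\Theta(\sqrt{k\log N})\}$ when inclusion probabilities are known up to order $k$, where $N$ is the population size and $2\le k\le c\log N$. Consistency therefore begins exactly at order two, while a polynomial rate requires an order proportional to $\log N$. The lower bound covers all estimators, and both bounds extend to posterior contraction.

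## 1 Introduction

A finite population $X_1,\dots,X_N$ is generated from an unknown distribution $P_0$. A sampling design, which may depend on these values, then draws inclusion indicators $\delta_i\in\{0,1\}$ for the units $i\in U=\{1,\dots,N\}$. Write $\pi_A=\Pr(\delta_i=1\text{ for all }i\in A)$. An analyst with *information of order $k$* sees $\delta$, the sampled values, and all $\pi_A$ with $A\subset U$ and $|A|\le k$.

Savitsky and Toth (2016) raise each likelihood contribution to a power proportional to $1/\pi_i$, and assume $\pi_{ij}\approx\pi_i\pi_j$. To allow dependence that does not vanish, Williams and Savitsky (2018) use powers proportional to $\sum_{j\ne i}\delta_j/\pi_{ij}$. They assume instead that $\pi_{ij}$ is bounded below and that $\pi_{ijlm}=\pi_{ij}\pi_{lm}+O(1/N)$.

That assumption, even if imposed only on distinct indices, already makes marginal weights consistent for means. Indeed, let $Z=N^{-1}\sum_i\delta_iy_i/\pi_i$ with $y_i\in[0,1]$. The assumption gives $\operatorname{Var}(Z^2)=O(1/N)$, so
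$$\operatorname{Var}Z\le E\big(Z-\sqrt{EZ^2}\big)^2\le E|Z^2-EZ^2|\to0 .$$
The question behind pairwise weighting thus remains. Can second order probabilities correct dependence that defeats marginal weights, and how accurately?

### 1.1 Examples

*Example 1 (random rates).* A vector of rates in $[1/\gamma,1]^N$ is drawn from an arbitrary distribution, and units are then selected independently at those rates. The realized rates are not released. This describes, for instance, a random allocation of field effort across overlapping regions and demographic groups. We call this class of designs $\mathcal D_\gamma$. A positive fraction of all pairs may have correlation of constant order.

*Example 2 (an unflagged supplement).* A conventional probability sample is pooled with a supplement recruited by any mechanism, such as referral by respondents. The file does not say which units came from which source.

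In both examples, suitable weights exist but are not given to the analyst.

### 1.2 Estimation With Partial Knowledge of the Design

Let $\mathcal R_N(k)$ be the minimax expected absolute error for the mean of $y\in[-1,1]^N$. The supremum is over $y$ and over designs in $\mathcal D_\gamma$, and the infimum is over all estimators using information of order $k$. For fixed $\gamma\ge5$ and $N\to\infty$, we prove the following.

| Information | $\mathcal R_N(k)$ |
|---|---|
| $k=1$ | bounded away from $0$ |
| $k=2$ | $\exp\{-\Theta(\sqrt{\log N})\}$ |
| $2\le k\le10^{-5}\log N$ | $\exp\{-\Theta(\sqrt{k\log N})\}$ |
| $k=N$ (the whole design) | $O(N^{-1/2})$ |

The upper bound is an oracle inequality that holds design by design, well beyond $\mathcal D_\gamma$.

### 1.3 Review of Methods for Dependent Sampling

Consistency results for Horvitz–Thompson weighting restrict the covariances of the indicators (Isaki and Fuller, 1982; Chauvet, 2014). Williams and Savitsky (2020) allow $O(N)$ pairs not to factor. Han and Wellner (2021) develop uniform limit theory for Horvitz–Thompson weights and their calibrated versions, assuming that the weights obey a law of large numbers. Our concern is with designs under which those weights are inconsistent. Such designs occur in practice, as Chauvet (2021) shows for the Hanurav–Vijayan algorithm.

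Existing corrections use additional information. Calibration uses auxiliary variables (Deville and Särndal, 1992) or their principal components (Cardot, Goga and Shehzad, 2017). Tillé (1998) uses inclusion probabilities conditional on an auxiliary statistic. The work closest to ours in aim is Chen, Valiant and Valiant (2020), who compute nearly optimal worst-case weights for an arbitrary design. They need the full design or repeated draws from it, and our lower bound shows that low order probabilities cannot replace this access. Aronow and Lopatto (2026) give minimax theory among unbiased estimators under a known design. Chen (2026) shows that second order probabilities do not determine the limit law of the Horvitz–Thompson estimator.

We borrow three general ideas. Our weights are a projected Neumann series. The bound on the number of large eigenvalues by a trace is in the spirit of weak regularity (Frieze and Kannan, 1999). The lower bound uses moment matching through polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019).

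## 2 Spectral Weighting to Account for Dependent Sampling

For $a,b\in\mathbb R^N$, put $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Products of vectors are coordinatewise. Weights $w$ vanish off the sample and estimate the mean of $y$ with error $\langle w-\mathbf 1,y\rangle$. Unless a population model is mentioned, expectations are over the design, given the population.

**Definition.** Let $\gamma\ge1$ and $1/N\le\sigma<1$. A design is *$(\gamma,\sigma)$-correctable* if some random vector $v$, jointly distributed with $\delta$, satisfies $0\le v_i\le\gamma\delta_i$ and
$$E|\langle v-\mathbf 1,y\rangle|\le\sigma\quad\text{for every }y\in[-1,1]^N.\tag{1}$$

The analyst knows none of $v$, $\gamma$ and $\sigma$. Correctability with fixed $\gamma$ and $\sigma\to0$ says only that consistent bounded weights exist.

For a design in $\mathcal D_\gamma$, take
$$v_i=\delta_i/\Pr(\delta_i=1\mid\delta_1,\dots,\delta_{i-1}).\tag{2}$$
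The $v_i-1$ are martingale differences with variance at most $\gamma$, so (1) holds with $\sigma=\sqrt{\gamma/N}$. This proves the last row of the table. In Example 2, take the marginal weights of the hidden probability sample.

### 2.1 Construction of the Weights

Fix $k\ge2$ and a threshold $\tau\in(0,1)$. Let $m=\lfloor k/2\rfloor$ and $D=\operatorname{diag}(1-\delta_i)$. Starting from $V_0=\mathbf 1\mathbf 1^\top/N$, define
$$B_j=\begin{cases}V_j,&m\mid j,\\ V_jDB_{j-1},&\text{otherwise,}\end{cases}\qquad M_j=E[DB_jB_j^\top D],$$
and let $V_{j+1}$ be the orthogonal projection onto the eigenvectors of $M_j$ with eigenvalue greater than $\tau$.

The matrix $DB_j$ contains at most $m$ factors $D$. Hence the $V_j$ are nonrandom and are determined by inclusion probabilities of order at most $k$. For $k=2$ the recursion is simply
$$(M_j)_{il}=(1-\pi_i-\pi_l+\pi_{il})(V_j)_{il},\qquad \pi_{ii}=\pi_i .$$

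Given the sample, put
$$r_0=\mathbf 1,\qquad r_{j+1}=V_{j+1}Dr_j,\qquad w^{\tau,J}=(I-D)\sum_{j<J}r_j.\tag{3}$$
At each step the sampled units keep the weight assigned to them. The weight assigned to unsampled units is projected and assigned again.

For $s=1,\dots,\lceil\log_2N\rceil$, run (3) with $\tau_s=4^{-s}s^{-6}$ and $J=s^2$. Call the result $w^{(s)}$, and give it the observable score $\rho_s=2^{-s}+\|r_{s^2}\|$. Also include the marginal weights $w^{(0)}_i=\delta_i/\pi_i$, with score
$$\rho_0=\{\lambda_{\max}(\operatorname{Cov}w^{(0)})/N\}^{1/2},$$
or $\rho_0=\infty$ if some $\pi_i=0$. The *spectral weights* $w$ are the candidate with the smallest score, and $\rho$ is that score. For $k=2$ they require $O(\log^3N)$ eigendecompositions.

### 2.2 The Pseudo Posterior

Spectral weights may be negative, so we adjust them before using them as exponents. Let $\{p_\theta:\theta\in\Theta\}$ be the analyst's model, with prior $\Pi$ and a dense sequence $\theta_1,\theta_2,\dots$. Put $f_\theta=\log(p_\theta/p_{\theta_1})$. Let $f_1=F$ be the function in (A1) below, and let $f_l=f_{\theta_l}$ for $l\ge2$. Identify a function $f$ with the vector $(f(X_i))_{i\in U}$, and set
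$$\Psi(u)=\sum_{l=1}^Nl^{-2}|\langle u,f_l\rangle| .$$
Let $w^*$ minimize $\Psi(u-w)$ over $u\ge0$ vanishing off the sample. This is a linear program involving only observed data. The pseudo posterior is
$$\Pi^*(d\theta)\propto\prod_{i:\delta_i=1}p_\theta(X_i)^{w_i^*}\,\Pi(d\theta).$$

### 2.3 Main Results

The following conditions are used only for the pseudo posterior.

**(A1)** (Model) The $X_i$ are independent with law $P_0$, and $\Theta$ is a compact metric space. The densities are positive, and $|\log p_\theta-\log p_{\theta'}|\le F\operatorname{dist}(\theta,\theta')$ for a known $F$ with $P_0F^2<\infty$.

**(A2)** (Identification and prior mass) $\mathrm{KL}(\theta):=P_0\log(p_{\theta_0}/p_\theta)>0$ for $\theta\ne\theta_0$, and $\theta_0$ lies in the support of $\Pi$.

**(A3)** (Design) Almost surely the design is $(\gamma,\sigma_N)$-correctable, with $\gamma$ fixed and $\sigma_N\to0$.

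**(A4)** (Polynomial size) For some $a\ge1$ and all small $t>0$: the first $\lceil t^{-a}\rceil$ points $\theta_l$ form a $t$-net; $\mathrm{KL}(\theta)\ge t^a$ when $\operatorname{dist}(\theta,\theta_0)\ge t$; and $\Pi\{\operatorname{dist}(\theta,\theta_0)\le t\}\ge t^a$.

Condition (A1) is more restrictive than the entropy conditions of Williams and Savitsky (2018). It does cover their asymmetric Laplace regression on compact parameter sets, as well as compact infinite-dimensional families. Condition (A3) replaces all their design conditions. Write
$$\varepsilon=\exp\Big\{-\tfrac1{140}\sqrt{k\log(1/\sigma)/\gamma}\Big\}.$$

**Theorem 2.1.** *Let $k\ge2$ and $N\ge2$.*

*(i) For every design and every $y\in\mathbb R^N$, we have $\rho\le\rho_0$ and $E[\langle w-\mathbf 1,y\rangle^2/\rho^2]\le4\|y\|^2$, where $0/0=0$.*

*(ii) If the design is $(\gamma,\sigma)$-correctable and $k\le\log(1/\sigma)$, then, for a constant $C_\gamma$ depending only on $\gamma$,*
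$$(E\rho^2)^{1/2}\le C_\gamma\varepsilon,\qquad E|\langle w-\mathbf 1,y\rangle|\le2C_\gamma\varepsilon\|y\| .$$

By (i), the interval $\langle w,y\rangle\pm2\rho/\sqrt\alpha$ covers the mean of any $y\in[-1,1]^N$ with probability at least $1-\alpha$, under every design. Part (i) also gives the rate $N^{-1/2}$ whenever $\operatorname{Cov}w^{(0)}$ has bounded norm, so no rate is lost under weak dependence.

*Proof.* (i) Lemma A.1 gives $|\langle w^{(s)}-\mathbf 1,y\rangle|\le\|r_{s^2}\|\|y\|+T_s$, where $ET_s^2\le s^4\tau_s\|y\|^2=4^{-s}s^{-2}\|y\|^2$. The right side of the first inequality is at most $\rho_s\max(\|y\|,2^sT_s)$. Therefore
$$\frac{\langle w-\mathbf 1,y\rangle^2}{\rho^2}\le\frac{\langle w^{(0)}-\mathbf 1,y\rangle^2}{\rho_0^2}+\|y\|^2+\sum_{s\ge1}4^sT_s^2,$$
with the first term omitted if $\rho_0=\infty$. The expectation is at most $(2+\sum_ss^{-2})\|y\|^2\le4\|y\|^2$.

(ii) Let $S=\log_2(1/\sigma)$ and $s=\lfloor\sqrt{mS/\gamma}/64\rfloor$. Then $s\le S/64\le\log_2N$, and $2^{-s}\le2\varepsilon$ because $m\ge k/3$. If $s<4\gamma$, the bound on $\rho$ follows from $\rho\le3/2$.

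Otherwise $J=\lceil3\gamma s\rceil\le4\gamma s\le s^2$ and $e^{-J/(4\gamma)}\le2^{-s}$. Since $\tau_s\ge2^{-8s}$ and $\|r_j\|$ is nonincreasing, Lemma A.2 gives
$$\Pr(\rho>2^{1-s})\le2\sigma s^2\,2^{24s(4\gamma s/m+1)}\le\sigma\,2^{27s+96\gamma s^2/m}\le\sqrt\sigma\le\varepsilon^2 .$$
This bounds $E\rho^2$. The second claim follows from (i) and the Cauchy–Schwarz inequality. ∎

**Theorem 2.2.** *Suppose (A1)–(A3) hold and $2\le k\le\log(1/\sigma_N)$. Then $\Pi^*\{\operatorname{dist}(\theta,\theta_0)\ge t\}\to0$ in probability for every $t>0$. If (A4) also holds, the same is true with $t=\varepsilon^{c}$, where $c>0$ depends only on $a$.*

*Proof.* The vector $v$ is feasible in the program defining $w^*$, so
$$\Psi(w^*-\mathbf 1)\le\Psi(v-\mathbf 1)+2\Psi(w-\mathbf 1).$$
Truncating $f$ at $\sigma^{-1/2}$ in (1) gives $E|\langle v-\mathbf 1,f\rangle|\le\sqrt\sigma(1+\gamma\|f\|^2)$, conditionally on the population. Every $|f_l|$ is bounded by a fixed multiple of $F$. Theorem 2.1 therefore yields $\Psi(w^*-\mathbf 1)=O_P(\varepsilon)$. In particular, $\langle w^*,F\rangle=O_P(1)$.

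Suppose $\theta_1,\dots,\theta_q$ form a $t$-net and $q\le N$. Since $w^*\ge0$,
$$Z:=\sup_\theta|\langle w^*,f_\theta\rangle-P_0f_\theta|\le q^2\Psi(w^*-\mathbf 1)+\sum_{l\le q}|\langle\mathbf 1,f_l\rangle-P_0f_l|+t(\langle w^*,F\rangle+P_0F).$$
As $\varepsilon\ge N^{-1/140}$, this is $O_P(q^2\varepsilon+t)$. On the event $Z\le b$,
$$\Pi^*\{\mathrm{KL}\ge4b\}\le e^{-Nb}/\Pi\{\mathrm{KL}\le b\}.\tag{4}$$
Since $t$ is arbitrary, $Z\to0$ in probability. The function KL is Lipschitz and $\Theta$ is compact, so (4) and (A2) prove consistency.

Under (A4), take $t=\varepsilon^{1/(2a+1)}$, $q=\lceil t^{-a}\rceil$ and $b=\sqrt t$. Then $Z=O_P(t)=o_P(b)$, and the right side of (4) tends to zero. Finally, $\operatorname{dist}(\theta,\theta_0)\ge(4b)^{1/a}$ implies $\mathrm{KL}(\theta)\ge4b$. ∎

The next result shows that the order of the exponent cannot be improved, even for a binary response.

**Theorem 2.3.** *Let the $X_i\in\{-1,1\}$ be independent with mean $\theta$, and let $1\le k\le10^{-5}\log N$. There is a rule, not involving $\theta$, that chooses a design in $\mathcal D_5$ from the population values and an independent design variable, with the following property. Every sequence of estimators $T_N$ using information of order $k$, and knowledge of the rule, satisfies*
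$$\int_{-1}^1\Pr\nolimits_\theta\Big(\min\{|T_N-\theta|,\,|T_N-\bar X|\}\le e^{-52\sqrt{k\log N}}\Big)\,d\theta\longrightarrow0 .$$

*Proof.* Put $Q=\sqrt{k\log N}$, so that $Q\le(\log N)/316$. Define
$$L=\lceil Q/k\rceil,\qquad R=\lfloor(Ne^{-50Q})^{1/L}\rfloor,\qquad N_0=\lfloor e^{48Q}\rfloor .$$
For large $N$ we have $L\le2Q/k$, $2\le R\le e^Q$, and
$$2Ne^{-52Q}\le R^L\le Ne^{-50Q}.$$
Hence $N':=N_0R^L=o(N)$ and $\sqrt N=o(R^L)$. The constant $\eta$ of Lemma A.4 is at least $e^{-23Q}/36$, so $N_0\eta^2\to\infty$.

Draw $y\in\{-1,1\}^{N'}$ from its marginal law in Lemma A.4, independently of the population. Let $W$ be the number of positive $X_i$. If $N'\le W\le N-N'$, choose uniformly an injection $\iota:\{1,\dots,N'\}\to U$ with $X_{\iota(l)}=y_l$ for all $l$. Sample its image by the conditional design given $y$ from Lemma A.4, and include every other unit. For other values of $W$, take a census. The resulting design lies in $\mathcal D_5$. Outside the census case, its inclusion probabilities of order at most $k$ depend only on $\iota$.

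Give $\theta$ the uniform prior. Then $W$ is uniform on $\{0,\dots,N\}$, and the census has probability $o(1)$. Let $W'=W-\#\{l:y_l=1\}$. Conditionally on $W'$, on $y$ and on the indicators attached to $y$, the injection $\iota$ is uniform, and the values outside its image are a uniform arrangement with $W'$ positive entries. Moreover, up to $o(1)$ in total variation, $W'$ is uniform on $\{0,\dots,N-N'\}$ and independent of $y$ and its indicators. Up to this error, the analyst therefore sees the observation of Lemma A.4 together with independent noise.

On the event in the theorem, $|NT_N-\sum_iX_i|\le R^L$, except with probability $o(1)$. Subtracting the observed total outside the image of $\iota$ then estimates $\sum_ly_l$ within $R^L$. By Lemma A.4, this has probability $o(1)$. ∎

Theorems 2.1 and 2.3, with (2), prove the two middle rows of the table. Apply Theorem 2.3 to the median of any posterior or pseudo posterior based on information of order $k$. It follows that none contracts within $e^{-52\sqrt{k\log N}}$ on a set of $\theta$ of positive measure.

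Like the conditions of Williams and Savitsky (2018), correctability with fixed $\gamma$ entails a sampling fraction that does not vanish. A rescaled construction removes this restriction.

**Theorem 2.4.** *Fix $\gamma\ge1$ and let $\sigma\to0$. Suppose all $\pi_i>0$, that some $v$ satisfies (1) and $\delta_i/(\gamma\pi_i)\le v_i\le\gamma\delta_i/\pi_i$, and that*
$$\max_i\sum_{l\in U}\Big(\frac{\pi_{il}}{\pi_i\pi_l}-\gamma^2\Big)_+\le\sigma N.\tag{5}$$
*Then there are weights, computed from $\delta$, $(\pi_{il})$, $\gamma$ and $\sigma$, whose error for any deterministic sequence $y$ is $O_P(\|y\|\exp\{-c\sqrt{\log(1/\sigma)}/\gamma\})$. Here $c>0$ is an absolute constant.*

The proof is in Appendix B. Condition (5) limits the size of the ratios but does not ask them to approach one. For Poisson sampling with random rates in $[\pi_i/\gamma,\gamma\pi_i]$, the weights (2) verify the hypotheses with $\sigma=\sqrt{\gamma/n}$, where $n=N\min_i\pi_i\to\infty$. Independently thinning the samples of Theorem 2.3 shows that, for $\gamma\ge5$, the exponent $\sqrt{\log n}$ has the optimal order whenever $\log n\asymp\log N$.

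## 3 Illustration With Two Strata

Let $X_i\in\{-1,1\}$ have mean $\theta$, and toss a fair coin. On heads, sample positive units independently at rate $2/3$ and negative units at rate $1/3$. On tails, exchange the rates. Then $\pi_i=1/2$, while $\pi_{ij}$ equals $5/18$ within a stratum and $4/18$ across strata.

**Earlier weights fail.** Let $\theta=0$. The marginally weighted mean tends to $\pm1/3$, according to the coin. On heads, the pairwise weights $(N-1)^{-1}\sum_{j\ne i}\delta_j/\pi_{ij}$ tend to $39/20$ for positive units and $42/20$ for negative units. The pairwise weighted mean therefore tends to $\pm3/10$.

**Spectral weights succeed.** Again let $\theta=0$, and take $k=2$. Two eigenvalues of $M_0$ tend to $1/4$ and $1/36$, and the others equal $2/(9N)$. For $1/N\le\tau\le1/40$, with probability tending to one, $V_1$ is the projection onto vectors constant within strata. Then $M_1$ is $(5/18)V_1$ plus a diagonal matrix with entries $2/(9N_h)$, where $N_h$ is the stratum size. Hence $V_j=V_1$ for all $j\ge1$. If $n_h$ units are sampled in stratum $h$, formula (3) gives each of them the weight
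$$\frac{N_h}{n_h}\big\{1-(1-n_h/N_h)^J\big\}.$$
The construction recovers post-stratification without being told the strata. Taking the largest $s$ with $\tau_s\ge1/N$ shows that $\rho=O_P(N^{-1/2}\log^3N)$.

**First order information is insufficient.** With $\theta=0$ and heads, each unit is observed as positive with probability $1/3$ and as negative with probability $1/6$. The same holds with $\theta=1/3$ under Bernoulli sampling at rate $1/2$. Both designs have $\pi_i=1/2$. Hence $\mathcal R_N(1)\ge1/9-o(1)$, which proves the first row of the table.

**Probabilities for unsampled units are needed.** The cases $\theta=-1/3$ with heads and $\theta=1/3$ with tails produce the same law of the sample. Inclusion probabilities of every order among sampled units are the same functions of the sampled values in both cases. No method confined to those probabilities is consistent.

## 4 Conclusions

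Pairwise inclusion probabilities give consistent estimation under every design that bounded weights can correct, so factorization conditions can be dropped. They do not, in general, give the precision available to the designer, and neither do probabilities of any fixed order. For an agency, the pairwise matrix is thus a universal safeguard against inconsistency, while conditional weights such as (2) can be far more precise.

The rates are worst-case and asymptotic, and we have not optimized the constants in the exponents. We make no claim about the coverage of pseudo posterior credible sets.

## Appendix A: Enabling Lemmas

**Lemma A.1.** *For every design, $\|r_j\|$ is nonincreasing, and*
$$\mathbf 1-w^{\tau,J}=r_J+\sum_{j<J}\xi_j,\qquad \xi_j=(I-V_{j+1})Dr_j .$$
*Moreover, $E\langle\xi_j,y\rangle^2\le\tau\|y\|^2$ for every $y$.*

*Proof.* Both $D$ and $V_{j+1}$ are contractions. The identity follows by summing $r_j-r_{j+1}=(I-D)r_j+\xi_j$.

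Let $j'=m\lfloor j/m\rfloor$ and $z=(I-V_{j+1})y$. Then $r_j=B_jr_{j'}$ and $\|r_{j'}\|\le1$, so
$$E\langle\xi_j,y\rangle^2=E\langle r_{j'},B_j^\top Dz\rangle^2\le E\|B_j^\top Dz\|^2=\langle z,M_jz\rangle\le\tau\|y\|^2 .\qquad∎$$

The unknown weights $v$ enter only in the next lemma. They show that the sample captures a fixed share of the squared norm of every vector in the range of $V_j$.

**Lemma A.2.** *For a $(\gamma,\sigma)$-correctable design,*
$$\Pr\big(\|r_J\|>e^{-J/(4\gamma)}\big)\le2\sigma J\tau^{-3\lceil J/m\rceil}.$$

*Proof.* Write $\operatorname{lev}(A)=N\max_iA_{ii}$ and $\Gamma_j=E[B_jB_j^\top]$. Since $0\le D_{ii}\le1$, we have $\operatorname{lev}(M_j)\le\operatorname{lev}(\Gamma_j)$. If $m\nmid j+1$, then $\Gamma_{j+1}=V_{j+1}M_jV_{j+1}\preceq M_j$, because $V_{j+1}$ is a spectral projection of $M_j$. Thus $\operatorname{lev}(M_j)\le\operatorname{lev}(V_{j'})$, where $j'=m\lfloor j/m\rfloor$. Also $\tau V_{j+1}\preceq M_j$ and $\operatorname{lev}(V_0)=1$. By induction, for $j\le J$,
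$$\operatorname{lev}(V_j)\le\tau^{-\lceil j/m\rceil}\le\Delta:=\tau^{-\lceil J/m\rceil}.$$

Let $(u_a)$ be a nonrandom basis of the range of $V_j$, orthonormal for $\langle\cdot,\cdot\rangle$. Since $\sum_au_a(i)^2=N(V_j)_{ii}$, it has at most $\Delta$ members, each bounded in absolute value by $\sqrt\Delta$. By (1),
$$\zeta_j:=\sum_{a,b}|\langle v-\mathbf 1,u_au_b\rangle|\quad\text{satisfies}\quad E\zeta_j\le\sigma\Delta^3 .$$
Outside an event of probability $2\sigma J\Delta^3$, we have $\zeta_j\le1/2$ for all $j<J$. Expanding $r_j$ in the basis then gives
$$\gamma\langle\delta,r_j^2\rangle\ge\langle v,r_j^2\rangle\ge(1-\zeta_j)\|r_j\|^2\ge\tfrac12\|r_j\|^2 .$$
Hence $\|r_{j+1}\|^2\le\|r_j\|^2-\langle\delta,r_j^2\rangle\le(1-1/(2\gamma))\|r_j\|^2$, and the result follows. ∎

For the lower bound we construct joint laws of $(y,\delta)$ on nested blocks. A parameter $\phi$ governs the population, but the sample reveals only $\phi-e$. Averaging over the shift $e$ erases every trace of $y$ from the inclusion probabilities of order at most $k$. Fix integers $k\ge1$ and $R\ge2$. We need four ingredients.

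*Extrapolation.* Let $t_j=(2k+j)/(4k)\in[1/2,1]$ for $0\le j\le2k$. Lagrange interpolation gives nonzero $\lambda_j$ such that $\sum_j\lambda_jf(t_j)=f(0)$ for all polynomials of degree at most $2k$. In particular, $\sum_j\lambda_j=1$. Since $|\lambda_j|\le(4k)^{2k}/\{j!(2k-j)!\}$,
$$1\le\Lambda:=\sum_j|\lambda_j|\le(8k)^{2k}/(2k)!\le\exp(5k).$$
Put $h_d=R^{-1}(24\Lambda)^{-d}$.

*An unobservable perturbation.* For $0<h\le1$, let $x$ and $z$ be independent and uniform on $[-1,1]$ and $[-h,h]$. Define
$$\psi_h(x,z)=-\tfrac34(\partial_x+\partial_z)\{(1-x^2)(1-z^2/h^2)\}.$$
Then, for every bounded measurable $f$,
$$|\psi_h|\le3/h,\qquad E_z\psi_h(x,z)=x,\qquad E[\psi_h(x,z)f(x-z)]=0.\tag{6}$$
The first two statements are direct. For the third, integrate along the lines $x-z=\text{constant}$ and note that the function in braces vanishes on the boundary of the rectangle.

*Deconvolution.* Write $s/\sinh s=\sum_rc_rs^r$. We have $c_0=1$ and $c_r=-\sum_{1\le i\le r/2}c_{r-2i}/(2i+1)!$ for $r\ge1$, so $|c_r|\le1$. Define a linear functional on polynomials in $u$ by $\mathcal L_hu^r=r!\,c_rh^r$. If $e$ is uniform on $[-h,h]$, its moment generating function is $\sinh(hs)/(hs)$. Multiplying the two series shows that
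$$\mathcal L_hE_ef(e+u)=f(0)\quad\text{for every polynomial }f.\tag{7}$$

*Population laws.* For $|\phi|\le1$, define laws $\mu_d^\phi$ on $\{-1,1\}^{R^d}$ by
$$\mu_0^\phi(y)=\tfrac12(1+\phi y/4),\qquad \kappa_d^a=E_x[(1+ax/4)\,\mu_{d-1}^x],\qquad \mu_d^\phi=(\kappa_d^\phi)^{\otimes R}.$$
Here $\kappa_d^a$ is defined, as a signed measure, for every real $a$. Under $\mu_d^\phi$, each coordinate has mean $12^{-d}\phi/4$.

**Lemma A.3.** *For $d\ge0$, $t\in[1/2,1]$, $|\phi|\le1$ and $|e|\le h_d$, there are probability laws $G_d(t,\phi,e)$ of $(y,\delta)$ on $R^d$ units with these properties.*

*(a) The law of $y$ is $\mu_d^\phi$.*

*(b) The law of $\delta$ given $y$ belongs to $\mathcal D_5$.*

*(c) The law of the observation $O=(\delta,\delta y)$ depends on $(\phi,e)$ only through $\phi-e$.*

*(d) For $1\le|A|\le k$,*
$$G_d(t,\phi,e)\{y,\ \delta_A\equiv1\}=m_A(t)\,q_A(y;\phi,e),$$
*where $m_A$ is a polynomial of degree at most $2|A|$ with $m_A(0)=0$. For $e$ uniform on $[-h_d,h_d]$, we have $E_eq_A(y;\phi,e)=\mu_d^\phi(y)$.*

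*Proof.* For $d=0$, draw $y\sim\mu_0^\phi$ and include the unit with probability
$$\frac t2\cdot\frac{1+(\phi-e)y/4}{1+\phi y/4}\in\Big[\frac5{24},\frac7{12}\Big].$$
All four properties hold, with $m_A(t)=t/2$ and $q_A=\frac12\{1+(\phi-e)y/4\}$.

Let $d\ge1$, and divide the units into $R$ equal sub-blocks. Let $x$ and $z$ be independent and uniform on $[-1,1]$ and $[-h_{d-1},h_{d-1}]$, and write $\psi=\psi_{h_{d-1}}(x,z)$. For $0\le j\le2k$, put
$$H_j=G_{d-1}(t_j,x,z),\qquad \alpha_j=t|\lambda_j|/(2\Lambda).$$
Add one further index $*$, with $\alpha_*=1-t/2$ and $\lambda_*=0$. Under $H_*$, let $y\sim\mu_{d-1}^x$ and let $\delta$ be an independent Bernoulli sample of rate $t$. Define a signed measure on one sub-block by
$$K(u)=\sum_j\alpha_jE_{x,z}\Big[\Big(1+\frac{(\phi-e-u)x}4\Big)H_j\Big]+\frac14\sum_j\lambda_jE_{x,z}\big[(e\psi+ux)H_j\big],\tag{8}$$
and set $G_d(t,\phi,e)=\mathcal L_{h_d}[K(u)^{\otimes R}]$.

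*Property (a).* Every $H_j$ has $y$-marginal $\mu_{d-1}^x$. By $E_z\psi=x$ and $\sum\alpha_j=\sum\lambda_j=1$, the $y$-marginal of $K(u)$ is $\kappa_d^\phi$ for all $u$. This proves (a) and shows that $G_d$ has total mass one.

*Positivity and (b).* Put $\ell_j=\lambda_j/\alpha_j$, so that $|\ell_j|\le4\Lambda$. Then $K(u)=\sum_j\alpha_jE_{x,z}[(b+ug)H_j]$, where
$$b=1+\frac{(\phi-e)x}4+\frac{e\ell_j\psi}4,\qquad g=\frac{(\ell_j-1)x}4 .$$
We have $|b-1|\le3/8+3\Lambda h_d/h_{d-1}=1/2$, and hence $|g/b|\le5\Lambda/2$. The $r$th elementary symmetric polynomial of $R$ such ratios is at most $(5\Lambda R/2)^r/r!$ in absolute value. So, for any values $(j_i,x_i,z_i)$ in the $R$ sub-blocks,
$$\mathcal L_{h_d}\prod_{i=1}^R(b_i+ug_i)\ge\Big(\prod_ib_i\Big)\Big\{1-\sum_{r\ge1}(5\Lambda Rh_d/2)^r\Big\}>0,$$
because $5\Lambda Rh_d/2\le5/48$. Thus $G_d$ is a mixture, with positive weights, of products of the laws $H_j$. The class $\mathcal D_5$ is closed under products and mixtures, which proves (b).

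*Property (c).* By the induction hypothesis, the law of the observation under $H_j$, $j\ne*$, depends on $(x,z)$ only through $x-z$. By (6), the term $e\psi$ in (8) contributes nothing to the law of the observation. The remaining terms involve $(\phi,e)$ only through $\phi-e$. Taking products and applying $\mathcal L_{h_d}$ preserves this.

*Property (d).* Let $B$ be a nonempty subset of one sub-block, with $|B|\le k$. For every $(x,z)$,
$$\sum_j\lambda_jH_j\{y,\delta_B\equiv1\}=q_B(y;x,z)\sum_{j=0}^{2k}\lambda_jm_B(t_j)=q_B(y;x,z)\,m_B(0)=0 .$$
Only the first sum in (8) remains. Averaging it over $z$ gives
$$K(u)\{y,\delta_B\equiv1\}=n_B(t)\,\kappa_d^{\phi-e-u}(y),$$
where
$$n_B(t)=\frac t{2\Lambda}\sum_{j=0}^{2k}|\lambda_j|m_B(t_j)+\Big(1-\frac t2\Big)t^{|B|}.$$
This polynomial vanishes at zero and has degree at most $|B|+1\le2|B|$.

Now let $A_i$ and $y^{(i)}$ be the parts of $A$ and $y$ in sub-block $i$, and let $\mathcal I=\{i:A_i\ne\emptyset\}$. The required factorization holds with
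$$m_A=\prod_{i\in\mathcal I}n_{A_i},\qquad q_A=\mathcal L_{h_d}\Big[\prod_{i\in\mathcal I}\kappa_d^{\phi-e-u}(y^{(i)})\Big]\prod_{i\notin\mathcal I}\kappa_d^\phi(y^{(i)}).$$
By (7), $E_eq_A=\mu_d^\phi(y)$. ∎

**Lemma A.4.** *Let $G$ be the average of $G_L(1,\phi,e)$ over independent uniform $\phi\in[-1,1]$ and $e\in[-h_L,h_L]$. Let $(y,\delta)$ consist of $N_0$ independent blocks with law $G$, and put*
$$\eta=\exp(-11kL)/(36R).$$
*The design given $y$ belongs to $\mathcal D_5$, and its inclusion probabilities of order at most $k$ do not depend on $y$. For an absolute constant $C$, every possibly randomized estimator $T$ based on $(\delta,\delta y)$ satisfies*
$$\Pr\Big(\Big|T-\sum_ly_l\Big|\le R^L\Big)\le\frac C{\sqrt{N_0\eta^2}} .$$

*Proof.* By (a) and (d) of Lemma A.3, $G(\delta_A\equiv1\mid y)=m_A(1)$. Together with (b) and the independence of the blocks, this proves the claims about the design.

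In one block, let $Y$ be the average of $y$, and let $O$ be the observation. For bounded $f$, properties (a) and (c) and equation (6) give
$$E\big[\psi_{h_L}(\phi,e)\{Y-f(O)\}\big]=12^{-L}E\phi^2/4=12^{-L-1}.$$
Since $|\psi_{h_L}|\le3/h_L$,
$$E|Y-f(O)|\ge\frac1{36R(288\Lambda)^L}\ge\eta .$$
Taking $f(O)=E(Y\mid O)$ yields $E\operatorname{Var}(Y\mid O)\ge\eta^2$.

Let $\Sigma=\sum_{i\le N_0}\operatorname{Var}(Y_i\mid O_i)$, a sum of independent variables in $[0,1]$. Chebyshev's inequality gives $\Pr(\Sigma<N_0\eta^2/2)\le4/(N_0\eta^2)$. Given all observations, the $Y_i$ are independent and bounded by one. By the Berry–Esseen theorem, their sum falls in any given interval of length two with conditional probability at most $C'/\sqrt\Sigma$. Since $\sum_ly_l=R^L\sum_iY_i$, the result follows. ∎

## Appendix B: Weights for Small Sampling Fractions

*Proof of Theorem 2.4.* Use the construction of Section 2.1 with
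$$m=1,\qquad D=\operatorname{diag}\Big(1-\frac{\delta_i}{2\gamma\pi_i}\Big),\qquad\tau=\tau_s,\qquad J=\lceil3\gamma^2s\rceil,$$
where $s=\lfloor c'\sqrt{\log(1/\sigma)}/\gamma\rfloor$. The weights (3) still vanish off the sample, and the identity of Lemma A.1 still holds. Put $\Delta=(16/\tau^2)^J$. Since $\log\Delta\le C\gamma^2s^2$, a small absolute constant $c'$ ensures that $\sigma J\Delta^3\to0$ and, eventually, $\sigma\Delta\le\tau/2$.

We first show that $\operatorname{lev}(V_j)\le(16/\tau^2)^j$ for $j\le J$. The matrix $M_j$ is the entrywise product of $V_j$ with
$$A_{il}=1-\frac1\gamma+\frac{\pi_{il}}{4\gamma^2\pi_i\pi_l}.$$
By (5), $A=A^0+A^1$, where $0\le A^0_{il}\le2$, and $A^1$ is nonnegative with row sums at most $\sigma N$. Let the columns of $W$ be Euclidean-orthonormal eigenvectors of $M_j$ spanning the range of $V_{j+1}$. Write $|W_i|$ for the Euclidean norm of row $i$. We have $\sum_l(V_j)_{il}^2=(V_j)_{ii}$ and, inductively, $|(V_j)_{il}|\le\Delta/N$. Hence
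$$\tau|W_i|\le|(M_jW)_i|\le2\sqrt{(V_j)_{ii}}+\sigma\Delta\max_l|W_l| .$$
Maximizing over $i$ gives $\operatorname{lev}(V_{j+1})\le16\tau^{-2}\operatorname{lev}(V_j)$, as required.

Next, concatenate orthonormal bases of the ranges of $V_j$ and $V_{j+1}$, and define $\zeta_j$ from this list as in Lemma A.2. Then $E\zeta_j\le4\sigma\Delta^3$. With probability tending to one, $\zeta_j\le\gamma^{-2}$ for all $j<J$.

The bounds on $v$ give $1-v_i/2\le D_{ii}\le1-v_i/(2\gamma^2)$. For unit vectors $a$ and $b$ in the two ranges, it follows that
$$4\langle b,Da\rangle=\langle a+b,D(a+b)\rangle-\langle a-b,D(a-b)\rangle\le4\Big(1-\frac1{2\gamma^2}\Big)+\zeta_j .$$
On the event above, $V_{j+1}DV_j$ therefore has operator norm at most $1-1/(4\gamma^2)$. So $\|r_j\|\le1$ for all $j\le J$, and $\|r_J\|\le2^{-s}$. Consequently
$$|\langle w^{\tau,J}-\mathbf 1,y\rangle|\le2^{-s}\|y\|+\sum_{j<J}\|V_jD(I-V_{j+1})y\| .$$
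As in Lemma A.1, the last sum has expectation at most $J\sqrt\tau\|y\|$, which is at most $2^{-s}\|y\|$ for large $s$. The error is thus $O_P(2^{-s}\|y\|)$. ∎
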